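# A Short Proof of the Support Function Expansion in Bayesian Partially Identified Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liao and Simoni base their Bayesian inference for convex identified sets on a linear expansion of the support function. The expansion is uniform over directions and over pairs of parameter values. We derive it from one Lagrangian inequality and the compactness of the set that this inequality defines, without an envelope theorem or a maximum theorem. Under their regularity conditions, the argument applies whenever a linear expansion exists. We then deduce their Bernstein–von Mises and coverage theorems without their additional Lipschitz assumption.

**Key words:** partial identification, support function, Lagrange multipliers, Bernstein–von Mises theorem.

## 1 Introduction

### Partially identified models

In a moment inequality model the data determine a parameter $\phi$, but the structural parameter $\theta$ is only known to lie in
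$$\Theta(\phi)=\{\theta\in\Theta:\Psi(\theta,\phi)\le 0\}.$$
When this set is compact and convex, it can be recovered from its support function $S_\phi(p)=\max_{\theta\in\Theta(\phi)}p^T\theta$. Inference on the set then depends on how $S_\phi$ varies with $\phi$.

**Example 1: Interval censored data.** Let $\theta$ be the mean of an outcome that lies between two observed bounds with means $\phi=(\ell,u)$. Then $\Psi=(\theta-u,\ \ell-\theta)^T$, $S_\phi(1)=u$ and $S_\phi(-1)=-\ell$.

### Aim of the paper

The central result of Liao and Simoni (2013), henceforth LS, is their Theorem 3. It linearizes $S_{\phi_1}-S_{\phi_2}$ for $\phi_1,\phi_2$ near the true value $\phi_0$. Their Bernstein–von Mises (BvM) theorems and the frequentist validity of their two-sided credible region rest on it. Our aim is a short, self-contained proof of this theorem and of those consequences.

Related work falls into two groups.

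- *Econometrics.* Support function methods go back to Beresteanu and Molinari (2008). Kaido and Santos (2014) differentiate the support function of a convex moment inequality model under assumptions close to those of LS. Cho and Russell (2019) and Gafarov (2019) treat linear moments. Bayesian results include Kline and Tamer (2016) and the journal version of LS, Liao and Simoni (2019).
- *Optimization.* Evaluating a Lagrangian at the solution of one program and the multiplier of another is a classical device, and we borrow it. It underlies the directional derivative formulas of Gol'shtein (1972), Milgrom and Segal (2002) and Shapiro, Dentcheva and Ruszczyński (2009, Theorem 7.24). Cho and Russell make the last of these uniform over distributions. For one fixed $p$, a two-point expansion can also be obtained by nonsmooth calculus from Gauvin and Dubeau (1982).

LS compute both one-sided derivatives of the support function along the segment $[\phi_2,\phi_1]$ and show that they agree. They then apply the mean value theorem, select the intermediate point as a function of $p$, and prove uniform convergence of the derivative at that point. This description, and our references to their theorem numbers, follow their 2013 presentation. We have not examined the supplement to the journal version.

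**Contributions.**

1. We remove the differentiability theory from the proof. Applied directly to $\phi_1$ and $\phi_2$, the classical device bounds the remainder from above. The remainder is antisymmetric, so this one bound suffices. We need no prior continuity or differentiability of $S_\phi$, no measurable selection, and no uniqueness of solutions or multipliers away from $\phi_0$.
2. The same inequality identifies exactly when the expansion holds.
3. We obtain the BvM theorems, including convergence in total variation, without Assumption S6 of LS.

The statements in LS need three corrections: a sign, a precise reading of their Assumption S4(ii), and the exclusion of zero limiting variance in two conclusions. Appendix B shows by example that each is necessary.

Section 2 gives the setup. Sections 3 and 4 state the results, and Section 5 concludes. The proofs are in Appendix A.

## 2 Setup

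Let $\Theta\subset\mathbb R^d$ be compact and convex, let $\phi_0$ be an interior point of $\Phi\subset\mathbb R^m$, and let $\Psi:\Theta\times\Phi\to\mathbb R^k$. Write $\mathbb S^d$ for the unit sphere of $\mathbb R^d$ and $B_r$ for the closed ball of radius $r$ about $\phi_0$. For $p\in\mathbb S^d$, the sets of maximizers and of Lagrange multipliers are
$$\Xi(p,\phi)=\{\theta\in\Theta(\phi):p^T\theta=S_\phi(p)\},$$
$$\Lambda(p,\phi)=\{\lambda\in\mathbb R^k_+:\ p^Tx-\lambda^T\Psi(x,\phi)\le S_\phi(p)\ \text{ for all }x\in\Theta\}.$$

**Assumption S1.** $\Psi$ is continuous, and each component $\Psi_i$ is convex in $\theta$.

**Assumption S2.** For some $\delta>0$, the $k\times m$ Jacobian $\nabla_\phi\Psi$ exists and is continuous on $\Theta\times B_\delta$. Some $\bar\theta\in\Theta$ satisfies $\Psi_i(\bar\theta,\phi_0)<0$ for all $i$.

**Assumption S3.** $\Theta(\phi_0)\subset\operatorname{int}\Theta$. At each $\theta\in\Theta(\phi_0)$, the functions $\Psi_i(\cdot,\phi_0)$ that vanish at $\theta$ are differentiable there, with linearly independent gradients.

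**Assumption S4.** One of the following holds:

- (i) $\Xi(p,\phi_0)$ is a single point for every $p$;
- (ii) each $\Psi_i$ is either linear and separable, $\Psi_i(\theta,\phi)=c_i^T\theta+b_i(\phi)$, or strictly convex in $\theta$ at $\phi_0$.

Assumptions S1–S3 and S4(i) follow from the corresponding assumptions of LS, who impose several of them on a whole ball about $\phi_0$. Their S4(ii) mentions only the separable linear constraints. The other constraints must be restricted in some way (Example 2). Proposition 1 shows that our proof covers every restriction under which the theorem is true.

## 3 Bayesian Inference of the Support Function

### 3.1 Linear expansion

**Theorem 1** (LS, Theorem 3). *Under S1–S4, $\Lambda(p,\phi_0)$ consists of one vector $\lambda(p,\phi_0)$. The vector*
$$a(p)=-\nabla_\phi\Psi(\theta_*(p),\phi_0)^T\lambda(p,\phi_0)$$
*does not depend on the choice of $\theta_*(p)\in\Xi(p,\phi_0)$, and it is continuous in $p$. There is a function $\omega$, with $\omega(r)\to0$ as $r\downarrow0$, such that for all small $r$ and all $\phi_1,\phi_2\in B_r$,*
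$$\sup_{p\in\mathbb S^d}\big|S_{\phi_1}(p)-S_{\phi_2}(p)-a(p)^T(\phi_1-\phi_2)\big|\le\omega(r)\,\|\phi_1-\phi_2\|. \tag{1}$$

For the formulation in LS, take $r=r_n\to0$ and call the left side $f(\phi_1,\phi_2)$. Their display omits the minus sign in $a(p)$.

The proof of (1) uses S3 and S4 only to verify the following condition.

**Condition U.** For each $p$, the vector $-\nabla_\phi\Psi(\theta,\phi_0)^T\lambda$ has the same value $a(p)$ for all $\theta\in\Xi(p,\phi_0)$ and $\lambda\in\Lambda(p,\phi_0)$.

**Proposition 1.** *Under S1 and S2, Condition U implies (1) and the continuity of $a$. Conversely, under S1–S3, if $\phi\mapsto S_\phi(p)$ is differentiable at $\phi_0$ for every $p$, then Condition U holds.*

Condition U may therefore replace S4 in all the results below.

### 3.2 Posterior of the support function

Let $D_n$ be the data and $P_0$ their sampling law. Set $S_\phi\equiv0$ if $\phi\notin\Phi$ or $\Theta(\phi)=\emptyset$. This does not occur near $\phi_0$, so the convention has no asymptotic effect.

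**Assumption S5.** For a positive definite matrix $V$ and statistics $\Delta_n=O_p(1)$,
$$\big\|P_{\sqrt n(\phi-\phi_0)|D_n}-\mathcal N(\Delta_n,V)\big\|_{TV}\to^p0 .$$

In LS, $V$ is the inverse efficient information and $\Delta_n$ is the normalized sum of efficient influence functions, which is $O_p(1)$ by the central limit theorem.

**Theorem 2** (LS, Theorems 4 and 5). *Assume S1–S4.*

*(i) (Posterior consistency.) Suppose $r_n\to0$ and $P(\|\phi-\phi_0\|\le r_n|D_n)\to^p1$. Then, for some constant $C$,*
$$P(\|S_\phi-S_{\phi_0}\|_\infty\le Cr_n|D_n)\to^p1.$$

*(ii) (Weak BvM.) Let $\mathbb G_n$ be the Gaussian measure on $\mathcal C(\mathbb S^d)$ with mean $a(\cdot)^T\Delta_n$ and covariance kernel $a(p_1)^TVa(p_2)$. Under S5, the bounded Lipschitz distance between $P_{\sqrt n(S_\phi-S_{\phi_0})|D_n}$ and $\mathbb G_n$ tends to zero in probability.*

*(iii) (BvM.) Under S5, for every $p$ with $a(p)\ne0$,*
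$$\big\|P_{\sqrt n(S_\phi(p)-S_{\phi_0}(p))|D_n}-\mathcal N\big(a(p)^T\Delta_n,\ a(p)^TVa(p)\big)\big\|_{TV}\to^p0 .$$

## 4 Two-Sided Credible Region for $\Theta(\phi)$

For $C\subset\Theta$ and $s\ge0$, put
$$C^s=\{\theta\in\Theta:d(\theta,C)\le s\},\qquad C^{-s}=\{\theta\in C:d(\theta,\Theta\setminus C)\ge s\}.$$
Let $\hat\phi$ be an estimator; LS use the posterior mode. For $\tau\in(0,1)$, let $q_\tau$ be the posterior $(1-\tau)$-quantile of $J(\phi)=\sqrt n\,\|S_\phi-S_{\hat\phi}\|_\infty$.

**Theorem 3** (LS, Theorem 7). *Assume S1–S5, $a\not\equiv0$ and $\sqrt n(\hat\phi-\phi_0)\to^d\mathcal N(0,V)$. Then*
$$\liminf_{n\to\infty}P_0\Big(\Theta(\hat\phi)^{-q_\tau/\sqrt n}\subset\Theta(\phi_0)\subset\Theta(\hat\phi)^{q_\tau/\sqrt n}\Big)\ge1-\tau .$$

## 5 Conclusions

The expansion of the support function follows from the inequality that defines a Lagrange multiplier, evaluated at three points. A strictly feasible point bounds the multiplier. A maximizer of the same program identifies it. A maximizer of a nearby program bounds the change in the support function. The resulting remainder has a small Lipschitz constant, which is enough for the BvM theorem in total variation.

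## Appendix A: Proofs

Shrink $\delta$ so that $B_\delta\subset\Phi$ and $\Psi_i(\bar\theta,\phi)\le-c<0$ for all $i$ and all $\phi\in B_\delta$. For such $\phi$, the set $\Xi(p,\phi)$ is nonempty by compactness.

The set $\Lambda(p,\phi)$ is also nonempty. This is the standard multiplier rule (Rockafellar 1970, §28), whose proof we recall. The convex set
$$\{(v,t)\in\mathbb R^k\times\mathbb R:\ v>\Psi(x,\phi),\ t>S_\phi(p)-p^Tx\ \text{ for some }x\in\Theta\}$$
omits the origin and is stable under increasing any coordinate. Separation gives a nonzero $(\lambda,\mu)\ge0$ with $\lambda^T\Psi(x,\phi)+\mu(S_\phi(p)-p^Tx)\ge0$ on $\Theta$. Taking $x=\bar\theta$ rules out $\mu=0$, so $\lambda/\mu\in\Lambda(p,\phi)$.

### Proof of Theorem 1

For $(\theta,\lambda)\in\Theta\times\mathbb R^k_+$, consider the conditions
$$\Psi(\theta,\phi)\le0,\qquad p^T(x-\theta)\le\lambda^T\Psi(x,\phi)\quad\text{for all }x\in\Theta. \tag{2}$$
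Taking $x\in\Theta(\phi)$ shows that they force $p^T\theta=S_\phi(p)$. So (2) says exactly that $\theta\in\Xi(p,\phi)$ and $\lambda\in\Lambda(p,\phi)$.

*Step 1: Compactness.* Let $K$ be the set of $(p,\phi,\theta,\lambda)\in\mathbb S^d\times B_\delta\times\Theta\times\mathbb R^k_+$ that satisfy (2). It is closed because $\Psi$ is continuous. Taking $x=\bar\theta$ gives $c\sum_i\lambda_i\le\operatorname{diam}\Theta$. Hence $K$ is compact.

*Step 2: Condition U.* Let $(p,\phi_0,\theta,\lambda)\in K$. Taking $x=\theta$ gives $\lambda_i\Psi_i(\theta,\phi_0)=0$ for every $i$. The nonnegative function $x\mapsto\lambda^T\Psi(x,\phi_0)-p^T(x-\theta)$ therefore vanishes at the interior point $\theta$. Its gradient is zero there, so
$$p=\sum_{i:\ \Psi_i(\theta,\phi_0)=0}\lambda_i\nabla_\theta\Psi_i(\theta,\phi_0).$$
By S3, this equation at any one $\theta\in\Xi(p,\phi_0)$ determines $\lambda$.

If $\Xi(p,\phi_0)$ is a point, Condition U holds at $p$. Otherwise it contains a segment, on which every $\Psi_i(\cdot,\phi_0)$ with $\lambda_i>0$ vanishes. Such a $\Psi_i$ is not strictly convex. By S4(ii) it is separable, so $\nabla_\phi\Psi_i$ does not depend on $\theta$. Condition U again holds at $p$.

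*Step 3: The expansion.* Let $\phi_1,\phi_2\in B_r$ with $r\le\delta$, and choose $(p,\phi_j,\theta_j,\lambda_j)\in K$ for $j=1,2$. Use (2) at $\phi_2$ with $x=\theta_1$, then $\Psi(\theta_1,\phi_1)\le0$, then the mean value theorem for $\lambda_2^T\Psi(\theta_1,\cdot)$. For some $\tilde\phi\in B_r$,
$$
\begin{aligned}
S_{\phi_1}(p)-S_{\phi_2}(p)=p^T(\theta_1-\theta_2)&\le\lambda_2^T\big[\Psi(\theta_1,\phi_2)-\Psi(\theta_1,\phi_1)\big]\\
&=-\lambda_2^T\nabla_\phi\Psi(\theta_1,\tilde\phi)(\phi_1-\phi_2).
\end{aligned}\tag{3}
$$
Define
$$\omega(r)=\sup\big\|\nabla_\phi\Psi(\theta_1,\tilde\phi)^T\lambda_2+a(p)\big\|, \tag{4}$$
where the supremum is over all $(p,\phi_1,\theta_1,\lambda_1),(p,\phi_2,\theta_2,\lambda_2)\in K$ and $\tilde\phi$ with $\phi_1,\phi_2,\tilde\phi\in B_r$. By (3),
$$S_{\phi_1}(p)-S_{\phi_2}(p)-a(p)^T(\phi_1-\phi_2)\le\omega(r)\|\phi_1-\phi_2\|.$$
Exchanging $\phi_1$ and $\phi_2$ changes the sign of the left side, which gives (1).

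It remains to see that $\omega(r)\to0$. The graph of $a$ is a continuous image of $K\cap\{\phi=\phi_0\}$. It is thus compact, so $a$ is continuous. Hence (4) is the maximum of a continuous function over compact sets that decrease as $r\downarrow0$. On their intersection $\phi_1=\phi_2=\tilde\phi=\phi_0$, and the function vanishes by Condition U. By compactness, $\omega(r)\to0$. Q.E.D.

### Proof of Proposition 1

Steps 1 and 3 use only S1, S2 and Condition U. This proves the first claim.

For the converse, let $g$ be the gradient of $S_\phi(p)$ at $\phi_0$. Fix $\theta\in\Xi(p,\phi_0)$ and $v\in\mathbb R^m$. Apply (3) with $\phi_1=\phi_0$, $\theta_1=\theta$ and $\phi_2=\phi_0-tv$. The first paragraph of Step 2 does not use S4, so the multiplier at $\phi_0$ is unique. Compactness of $K$ then gives $\lambda_2\to\lambda(p,\phi_0)$ as $t\downarrow0$. Dividing by $t$ and taking the limit,
$$g^Tv\le-\lambda(p,\phi_0)^T\nabla_\phi\Psi(\theta,\phi_0)v .$$
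Since $v$ is arbitrary, $-\nabla_\phi\Psi(\theta,\phi_0)^T\lambda(p,\phi_0)=g$ for every $\theta\in\Xi(p,\phi_0)$. Q.E.D.

### Proof of Theorem 2

Part (i) follows from (1) with $C=1+\max_p\|a(p)\|$.

For the other parts, put $h=\sqrt n(\phi-\phi_0)$ and write
$$T_n(h)=\sqrt n\,(S_{\phi_0+h/\sqrt n}-S_{\phi_0})=a(\cdot)^Th+R_n(h).$$
Then $R_n(0)=0$. For fixed $M$ and large $n$, (1) gives
$$\|R_n(h)-R_n(h')\|_\infty\le\varepsilon_n\|h-h'\|\qquad(\|h\|,\|h'\|\le M), \tag{5}$$
where $\varepsilon_n=\omega(M/\sqrt n)\to0$.

Measurable maps do not increase total variation distance. By S5, it therefore suffices to prove both claims when $h$ has law $Q=\mathcal N(\Delta,V)$, uniformly over $\Delta$ in a bounded set. Given $\eta>0$, choose $M$ so that $W=\{\|h\|\le M\}$ has $Q(W)\ge1-\eta$ for all these $\Delta$.

*Part (ii).* By (5), the laws of $T_n(h)$ and $a(\cdot)^Th$ are within bounded Lipschitz distance $M\varepsilon_n+2\eta$. Let $n\to\infty$ and then $\eta\to0$.

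*Part (iii).* Write $a=a(p)$ and $e_n=\varepsilon_n/\|a\|$, and define
$$H(h)=h+R_n(h)(p)\,\frac{a}{\|a\|^2}.$$
Then $a^TH(h)=T_n(h)(p)$. On $W$, (5) gives
$$\|H(h)-h\|\le Me_n,\qquad\|H(h)-H(h')\|\ge(1-e_n)\|h-h'\|.$$

By the first bound, the density $\gamma$ of $Q$ satisfies $\gamma(h)\le(1+o(1))\gamma(H(h))$, uniformly in $h\in W$ and in $\Delta$.

An $L$-Lipschitz map between subsets of $\mathbb R^m$ multiplies Lebesgue measure by at most $L^m$ (Evans and Gariepy 1992, Chapter 2). By the second bound this applies to the inverse of $H|_W$. Thus $\operatorname{Leb}\{h\in W:H(h)\in E\}\le(1-e_n)^{-m}\operatorname{Leb}(E)$ for Borel $E\subset\mathbb R^m$.

Together these give, uniformly over Borel sets $A\subset\mathbb R$,
$$
\begin{aligned}
Q\big(T_n(h)(p)\in A\big)&\le\eta+(1+o(1))\int_W1_A\big(a^TH(h)\big)\,\gamma(H(h))\,dh\\
&\le\eta+(1+o(1))\,Q(a^Th\in A).
\end{aligned}
$$
The same bound holds for the complement of $A$. The two probabilities therefore differ by at most $\eta+o(1)$, uniformly in $A$. Let $\eta\to0$. Q.E.D.

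### Proof of Theorem 3

We use Anderson's (1955) inequality: if $Z$ is a centered Gaussian vector and $E$ is convex and symmetric about the origin, then $P(Z+v\in E)\le P(Z\in E)$ for every $v$.

Let $Z\sim\mathcal N(0,V)$ be independent of the data. Put $\hat h=\sqrt n(\hat\phi-\phi_0)$ and $\nu(z)=\max_p|a(p)^Tz|$. Since $\nu$ is a nonzero seminorm, each set $\{\nu=x\}$ is Lebesgue null. The distribution function $G$ of $\nu(Z)$ is therefore continuous.

Choose $x$ and $\eta>0$ with $G(x+\eta)<1-\tau$. By (5),
$$|J(\phi)-\nu(h-\hat h)|\le2M\varepsilon_n\qquad(\|h\|,\|\hat h\|\le M).$$
Both $\hat h$ and $\Delta_n$ are $O_p(1)$. So S5 and Anderson's inequality give
$$P(J(\phi)\le x|D_n)\le P\big(\nu(Z+\Delta_n-\hat h)\le x+\eta\,\big|D_n\big)+o_p(1)\le G(x+\eta)+o_p(1).$$
Hence $P_0(q_\tau\ge x)\to1$. Also $J(\phi_0)=\nu(\hat h)+o_p(1)\to^d\nu(Z)$, so $\liminf P_0(J(\phi_0)\le q_\tau)\ge G(x)$. By continuity, $G(x)$ can be taken arbitrarily close to $1-\tau$.

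It remains to pass from support functions to sets. Put $C=\Theta(\hat\phi)$ and $s=q_\tau/\sqrt n$. By S3, $\max_i\Psi_i(\cdot,\phi_0)>0$ on the compact boundary of $\Theta$. Thus $\bar\theta\in C\subset\operatorname{int}\Theta$ with probability tending to one. Suppose this holds and $J(\phi_0)\le q_\tau$.

The inequality $S_{\phi_0}\le S_{\hat\phi}+s$ gives $\Theta(\phi_0)\subset C^s$. Now let $\theta\in C^{-s}$ and $p\in\mathbb S^d$. The ray from $\theta$ in direction $p$ enters $\Theta\setminus C$ as it leaves $C$, so $\theta+sp\in C$. Therefore
$$p^T\theta\le S_{\hat\phi}(p)-s\le S_{\phi_0}(p)\quad\text{for all }p,$$
which gives $\theta\in\Theta(\phi_0)$. Q.E.D.

## Appendix B: Examples

**Example 1 (continued): The sign.** For $p=1$, the multiplier is $\lambda=(1,0)^T$ and $\lambda^T\nabla_\phi\Psi=(0,-1)$. The gradient of $S_\phi(1)=u$ is $(0,1)$, so the minus sign in $a(p)$ is needed. It also changes the centering in the BvM theorems of LS, but not the covariance.

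**Example 2: Assumption S4(ii).** Let $\theta=(x,y)\in[-3,3]^2$, $\phi_0=0$ and
$$\Psi=(x-1,\ -x-1,\ -y-1,\ y-1-\phi x)^T .$$
Assumptions S1–S3 hold, also in the form given by LS. All constraints are linear in $\theta$, and the first three are separable. Yet $S_\phi((0,1)^T)=1+|\phi|$ near $0$. The mere presence of separable linear constraints does not give an expansion.

**Example 3: Zero variance.** Let the data be i.i.d. $\mathcal N(\phi,1)$ with $\phi_0=0$ and a uniform prior on $[-1,1]$. Let $\Theta=[-3,3]$ and $\Psi=(\theta-1+g(\phi),\ -\theta-1)^T$, where $g$ is smooth and $g(0)=g'(0)=0$. Near $0$ we have $\Theta(\phi)=[-1,1-g(\phi)]$, and $a\equiv0$.

For $g(\phi)=\phi^2$, the posterior of $\sqrt n(S_\phi(1)-S_0(1))$ has no atom. It is singular to the limiting point mass, so Theorem 2(iii) needs $a(p)\ne0$.

Next choose $n_j$ growing so fast that the sets $I_j=\{\phi:1/j\le\sqrt{n_j}\,|\phi|\le j\}$ are disjoint and shrink to $0$. A sum of sufficiently small bump functions gives a smooth $g$ as above that equals a constant $c_j>0$ on each $I_j$. Along $n_j$, with probability tending to one, the posterior mode lies in $I_j$ and $I_j$ has posterior mass above $1-\tau$. Then $q_\tau=0$, and the outer set $[-1,1-c_j]$ fails to contain $\Theta(\phi_0)$. So Theorem 3 needs $a\not\equiv0$.

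## References

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proceedings of the American Mathematical Society* 6, 170–176.

Beresteanu, A. and Molinari, F. (2008). Asymptotic properties for a class of partially identified models. *Econometrica* 76, 763–814.

Cho, J. and Russell, T. M. (2019). Simple inference on functionals of set-identified parameters defined by linear moments. arXiv:1810.03180.

Evans, L. C. and Gariepy, R. F. (1992). *Measure Theory and Fine Properties of Functions*. CRC Press.

Gafarov, B. (2019). Simple subvector inference on sharp identified set in affine models. arXiv:1904.00111.

Gauvin, J. and Dubeau, F. (1982). Differential properties of the marginal function in mathematical programming. *Mathematical Programming Study* 19, 101–119.

Gol'shtein, E. G. (1972). *Theory of Convex Programming*. American Mathematical Society.

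Kaido, H. and Santos, A. (2014). Asymptotically efficient estimation of models defined by convex moment inequalities. *Econometrica* 82, 387–413.

Kline, B. and Tamer, E. (2016). Bayesian inference in a class of partially identified models. *Quantitative Economics* 7, 329–366.

Liao, Y. and Simoni, A. (2013). Semiparametric Bayesian partially identified models based on support function. Presentation at ESEM, Gothenburg. Working paper: arXiv:1212.3267.

Liao, Y. and Simoni, A. (2019). Bayesian inference for partially identified smooth convex models. *Journal of Econometrics* 211, 338–360.

Milgrom, P. and Segal, I. (2002). Envelope theorems for arbitrary choice sets. *Econometrica* 70, 583–601.

Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.

Shapiro, A., Dentcheva, D. and Ruszczyński, A. (2009). *Lectures on Stochastic Programming: Modeling and Theory*. SIAM.
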